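\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\LARGE \bf The Critical Bias for Polarization\\ on Random Two-Island Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the biased assimilation model of Dandekar, Goel and Lee on a random network with two equal islands. The $N$ individuals are linked with probability $p(1+\lambda)$ within an island and $p(1-\lambda)$ across, where $p\le 1/2$, $Np\gg\log^2N$, and the homophily $\lambda$ tends to zero. Put $D=Np/(1-p)$ and $\lambda_*=\sqrt{(\log D)/D}$. The following hold with high probability for a common bias $b$. If $\lambda$ exceeds $\lambda_*$ by a constant factor, there is a sharp transition at $1-b\sim(\lambda+\sqrt{\lambda^2-\lambda_*^2})/\log(1/\lambda)$. For weaker bias almost every initial state leads to extreme consensus, and for stronger bias an open set of states stays polarized forever. If $\lambda$ is below $\lambda_*$ by a constant factor, almost global consensus persists until $1-b\sim 1.405\ldots/(\sqrt D\log D)$, so the critical bias jumps at $\lambda_*$. For $p=1/2$ this second bound is attained, even without homophily, provided that a computer-checked numerical hypothesis of Minzer, Sah and Sawhney holds. Finally, for $p=1/2$ and $\lambda$ a fixed multiple of $\lambda_*$ other than $0$ and $\lambda_*$, lowering the bias of a vanishing fraction of the individuals can destroy almost global consensus.
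\end{abstract}

\section{Introduction}

Why some groups settle on one view while others split into camps is a basic question in the study of opinion formation. Repeated averaging, as in the DeGroot model \cite{De74}, cannot make opinions more extreme. Biased assimilation can, because people give more credit to evidence that agrees with what they already believe \cite{LoRoLe79}. Dandekar, Goel and Lee \cite{DaGoLe13} built this effect into the DeGroot model through a bias parameter $b$, and asked how bias and homophily together produce polarization.

Their analysis replaces the random islands model of homophily by a regular network, in which everyone is linked to a fraction $p_s$ of their own island and a fraction $p_d$ of the other. The initial opinions of the islands are mirror images. With $\lambda=(p_s-p_d)/(p_s+p_d)$, the islands move to opposite extremes if $b\ge1$, keep disagreeing if $1-\lambda<b<1$, and approach the neutral opinion if $b<1-\lambda$. The neutral state is unstable, however \cite{Chen19,Xia20}, so symmetric trajectories need not be representative.

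Chen et al.\ \cite{Chen19} proved convergence to an extreme consensus when all opinions start on one side, and described interior equilibria of complete, star and cycle graphs. Xia, Ye, Liu, Cao and Sun \cite{Xia20}, whose work is our starting point, proved that extreme consensus is locally stable. They also proved that under weak bias, $0<b<1$, polarized states with every opinion exactly $0$ or $1$ are unstable, and they suggested reducing bias as a first measure against polarization. Their simulations nevertheless show nearly polarized steady states for weak biases close to one, and they left the regions of attraction as an open problem. To our knowledge, the bias at which polarization becomes possible has not been determined for any random network model.

In this paper we treat the random two-island network, considering all initial states at once. We show that the answer changes abruptly at a critical homophily $\lambda_*$. Above $\lambda_*$, we locate the transition from almost global consensus to polarization along the islands. Below $\lambda_*$, we prove consensus up to a much larger bias that does not depend on the homophily. This bound involves the constant that governs maximally stable states of spin glasses and friendly bisections of random graphs \cite{TrAm88,DaGaZd23,MiSaSa24}. At density $1/2$ it is attained, by a theorem of \cite{MiSaSa24} that rests on a computer-checked hypothesis. We also show that targeted reduction of bias can cause polarization.

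Some tools are borrowed. Energy functions for synchronous updates appear in \cite{MaWe89}, and the use of order to obtain almost global statements comes from monotone systems theory \cite{HiSm05}. Second-order conditions are used to exclude stable states on expanders in \cite{Ab22}, for the Kuramoto model. Lemma~\ref{lm:gap} extends first moment bounds of \cite{DaGaZd23,MiSaSa24} to arbitrary external fields on the two islands.

Section~\ref{model} describes the model. Section~\ref{result} states and interprets the results, Section~\ref{analysis} proves them, and Section~\ref{conclusion} lists open problems.

{\it Notation:} The all-one and all-zero vectors are $\bm1$ and $\bm0$. The Euclidean and operator norms are written $\|\cdot\|$, and $\Phi$ is the standard normal distribution function. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

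\section{The Model For Biased Assimilation On Random Networks}\label{model}

Let $\mathbb G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, with adjacency matrix $A$ and degrees $d_i$, and let $P=\diag(d_i)^{-1}A$. Individual $i$ has an opinion $x_i(k)\in(0,1)$, a bias $b_i\ge0$ and a self-weight $w_{ii}\ge0$. With $s_i=(Ax)_i$, the update rule of \cite{DaGoLe13} is
\begin{equation}\label{general}
x_i(k+1)=\frac{w_{ii}x_i(k)+x_i(k)^{b_i}s_i(k)}
{w_{ii}+x_i(k)^{b_i}s_i(k)+(1-x_i(k))^{b_i}(d_i-s_i(k))}.
\end{equation}
We write it as $x(k+1)=F(x(k))$. The open cube $(0,1)^N$ is forward invariant, and ``equilibrium'' always means an equilibrium in this cube.

The system \emph{reaches extreme consensus almost globally} if $x(k)\to\bm0$ or $x(k)\to\bm1$ for Lebesgue almost every $x(0)$. It is \emph{$\eps$-polarizable} if there is a nonempty open forward invariant set in each state of which at least $(1/2-\eps)N$ opinions are below $\eps$ and at least $(1/2-\eps)N$ are above $1-\eps$. For $\eps<1/2$ the two properties exclude each other.

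Let $N$ be even, and let $\tau\in\{\pm1\}^N$ with $\sum_i\tau_i=0$ mark the islands. In the \emph{random two-island network}, each pair $\{i,j\}$ is an edge independently with probability $p(1+\lambda\tau_i\tau_j)$. We assume throughout that
\begin{equation}\label{assume}
p\le\tfrac12,\qquad Np/\log^2N\to\infty,\qquad 0\le\lambda\to0 .
\end{equation}
The case $\lambda=0$ is the Erd\H{o}s--R\'enyi graph.

\subsection{Exploring the Effect of Undecided Individuals}

We use the coordinates
\[
m_i=2x_i-1,\qquad y_i=\artanh m_i,\qquad u=Pm,
\]
and a prime on a state variable denotes its value after one step. The right side of \eqref{general} is a convex combination of $x_i$ and the update with $w_{ii}=0$. Hence
\begin{equation}\label{between}
y_i'\ \text{ lies between }\ y_i\ \text{ and }\ b_iy_i+\artanh u_i .
\end{equation}
Also,
\[
\frac{x_i'}{1-x_i'}=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)} .
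\]
So for positive biases the Jacobian $\partial F/\partial x$ is positive on the diagonal and on the edges, and zero elsewhere. In particular, $F$ preserves the entrywise order.

Suppose that all individuals have the same weak bias $b$. Put $a=1-b$ and $\phi(t)=\tanh(a\artanh t)$. Subtracting $x_i$ from \eqref{general} gives
\begin{equation}\label{increment}
m_i'-m_i=\Gamma_i(m)\,d_i\,(u_i-\phi(m_i))
\end{equation}
with $\Gamma_i$ smooth and positive. The equilibria are therefore the solutions of $u_i=\phi(m_i)$, as in \cite{Chen19}. At an equilibrium the Jacobian is $I-\diag(\Gamma_i)B(m)$, where
\begin{equation}\label{hessian}
B(m)=\diag(d_i\Delta_i)-A,\qquad
\Delta_i=\frac{d\phi}{dt}(m_i)=a\,\frac{1-u_i^2}{1-m_i^2}.
\end{equation}
We call the equilibrium \emph{linearly stable} if $B(m)$ is positive semidefinite. Otherwise the Jacobian has an eigenvalue larger than one. Neither the equilibria nor $B$ depend on the self-weights.

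The following informal picture guides the proofs. An undecided individual, with $m_i$ near $0$, amplifies a shift in the neighbors' opinions by the factor $1/a$. A stable state on a well mixed network can therefore contain only about a fraction $a$ of such individuals. Nearly everyone must have $1-m_i^2\lesssim a$, which requires a local majority $|u_i|\gtrsim\frac a2\log\frac1a$. The critical bias depends on whether some division of the network gives nearly everyone a majority of this size.

\section{Main Results}\label{result}

Let $h_*=0.3513\ldots$ be the zero of the strictly decreasing function
\begin{equation}\label{hstar}
\Sigma(h)=\max_{\alpha\in\mathbb R}\Big[\log\big(2\Phi(\alpha-h)\big)-\frac{\alpha^2}{2}\Big].
\end{equation}
It equals $\sqrt2$ times the constant in \cite[Definition 1.2]{MiSaSa24}. Define
\[
D=\frac{Np}{1-p},\qquad \lambda_*=\sqrt{\frac{\log D}{D}},\qquad
a_0=\frac{4h_*}{\sqrt D\,\log D},\qquad
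a_1=\frac{\lambda+\sqrt{\lambda^2-\lambda_*^2}}{\log(1/\lambda)},
\]
the last for $\lambda\ge\lambda_*$. In each theorem, $\mathbb G$ is a random two-island network satisfying \eqref{assume}, and $\eps\in(0,1/2)$ is fixed. The event of high probability depends only on $\mathbb G$. On it, the conclusion holds simultaneously for all self-weights and all biases in the stated range.

\subsection{Networks With Low Homophily}

\begin{theorem}\label{thm:low}
Suppose that $\lambda\le(1-\eps)\lambda_*$. Then w.h.p.\ the system \eqref{general} reaches extreme consensus almost globally for every common bias $b$ with $0<b\le1-(1+\eps)a_0$.
\end{theorem}

The converse uses the following result of Minzer, Sah and Sawhney \cite[Theorem 1.3]{MiSaSa24}.

\medskip
\noindent{\bf (FB)} For each fixed $h<h_*$, the Erd\H{o}s--R\'enyi graph with $p=1/2$ has w.h.p.\ a vector $\sigma\in\{\pm1\}^N$ with $\sum_i\sigma_i=0$ and $\sigma_i(A\sigma)_i\ge h\sqrt N/2$ for all $i$.
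\medskip

Their proof assumes a numerical statement about the maximum of an explicit function of three variables \cite[Assumption 1.5]{MiSaSa24}. They check it by computer, partly in interval arithmetic and partly in floating point. Theorem~\ref{thm:glass} inherits this hypothesis. No other theorem in this paper uses it.

\begin{theorem}\label{thm:glass}
Assume (FB), and suppose that $p=1/2$ and $\lambda\le\lambda_*$. Then w.h.p.\ the system \eqref{general} is $\eps$-polarizable whenever $b_i\ge1-(1-\eps)a_0$ for all $i\in\mathcal V$.
\end{theorem}

Given (FB), the critical bias of almost every graph on $N$ nodes is therefore
\[
1-\frac{1.405\ldots+o(1)}{\sqrt N\log N}.
\]
In social terms, polarization needs neither homophily nor a bias of at least one. The camps in Theorem~\ref{thm:glass} are held together by chance fluctuations of the links. Moreover, homophily does not change this threshold until $\lambda$ reaches $\lambda_*$, although once $\lambda\gg D^{-1/2}$ almost everyone has most of their neighbors on their own island.

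\subsection{Networks With High Homophily}

\begin{theorem}\label{thm:high}
Suppose that $\lambda\ge(1+\eps)\lambda_*$. Then w.h.p.\ the following hold.
\begin{enumerate}
\item The system \eqref{general} reaches extreme consensus almost globally for every common bias $b$ with $0<b\le1-(1+\eps)a_1$.
\item The system \eqref{general} is $\eps$-polarizable whenever $b_i\ge1-(1-\eps)a_1$ for all $i\in\mathcal V$.
\end{enumerate}
\end{theorem}

Since $a_1\ge2/\sqrt{D\log D}$, Theorems~\ref{thm:low} and \ref{thm:high} show that the critical value of $1-b$ jumps by a factor of order at least $\sqrt{\log D}$ as $\lambda$ crosses $\lambda_*$. This conclusion does not use (FB) and holds at every density allowed by \eqref{assume}. For $\lambda\gg\lambda_*$ the critical value is asymptotic to $2\lambda/\log(1/\lambda)$. It is thus smaller, by an unbounded factor, than the value $\lambda$ found from symmetric trajectories in \cite{DaGoLe13}.

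\begin{remark}
These results are consistent with \cite[Theorem 4]{Xia20}, which concerns vertices of the cube. For a common weak bias, Steps 1 and 2 in the proof of Lemma~\ref{lm:dyn} show that our polarized trajectories approach a set of interior equilibria.
\end{remark}

\subsection{Reducing the Bias of a Few Individuals}

The consensus statements assume a common bias. This assumption cannot be replaced by a common upper bound on the biases.

\begin{theorem}\label{thm:debias}
Let $p=1/2$, let $\lambda=\kappa\lambda_*$ with $\kappa>0$ fixed, and let $b=1-2(1-\eps)\lambda/\log(1/\lambda)$. There is $c>0$ such that w.h.p.\ some set $\mathcal S$ of at most $N^{1-c}$ individuals has the following property: the system \eqref{general} is $\eps$-polarizable whenever $b_i=b$ outside $\mathcal S$ and $0\le b_i\le1/2$ on $\mathcal S$. If $\kappa\ne1$ and $\eps$ is small enough in terms of $\kappa$, then w.h.p.\ the same network with $b_i=b$ for all $i$ reaches extreme consensus almost globally.
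\end{theorem}

The set $\mathcal S$ consists of those whose neighborhoods favor their own island the least. While they are nearly as biased as $b=1$, they amplify any imbalance between the camps until one camp wins. Once their bias is reduced, they stay near the neutral opinion and both camps survive.

\section{Analyses}\label{analysis}

We first reduce global behavior to linear stability, then collect properties of the random network, and finally prove the theorems.

\begin{lemma}\label{lm:dyn}
Let $\mathbb G$ be connected and not bipartite, and let $b_i=b\in(0,1)$ for all $i$. If no equilibrium is linearly stable, then the system reaches extreme consensus almost globally.
\end{lemma}

{\it Proof:} {\it Step 1: the steps tend to zero.} We claim that for each individual, with the index omitted,
\begin{equation}\label{scalar}
\int_m^{m'}(u-\phi(t))\,dt\ge\tfrac12(m'-m)^2 .
\end{equation}
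By symmetry assume $m<m'$. Then \eqref{between} gives $u\ge\tanh(y'-by)$. With $g(t)=t-\phi(t)$, the claim reads $\int_m^{m'}(u-m'+g(t))\,dt\ge0$.

Suppose that $y\ge0$ or $y'\le0$. For $z\in[y,y']$,
\[
u-m'\ge\tanh(y'-bz)-\tanh y'\ge\tanh(z-bz)-\tanh z=-g(\tanh z).
\]
The second inequality compares increments of $\tanh$ over two intervals of length $b|z|$. If $y\ge0$, the increments are nonpositive and the first interval has its midpoint farther from $0$. If $y'\le0$, they are nonnegative and the first midpoint is closer to $0$, because $b\le1$.

Suppose that $y<0<y'$, and put $t_0=\tanh(b|y|)$. Then
\[
u-m'\ge\frac{t_0(1-m'^2)}{1+t_0m'}\ge t_0(1-m').
\]
The function $g$ is odd, is nonnegative on $[0,1)$, and is at most $t_0$ on $[0,|m|]$ by subadditivity of $\tanh$. So $\int_m^{m'}g\ge-t_0\max(|m|-m',0)$. The claim follows from $(m'+|m|)(1-m')\ge|m|-m'$.

Define
\[
V(m)=\sum_id_i\int_0^{m_i}\phi(t)\,dt-\tfrac12m^TAm .
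\]
Its critical points are the equilibria, and its Hessian there is $B$. By \eqref{scalar},
\[
V(m)-V(m')\ge\tfrac12(m'-m)^T(\diag(d_i)+A)(m'-m).
\]
The matrix on the right is positive definite because $\mathbb G$ is connected and not bipartite. As $V$ is bounded, $x(k+1)-x(k)\to0$ along every trajectory.

{\it Step 2: exceptional trajectories stay away from the boundary.} Call a trajectory exceptional if it converges to neither $\bm0$ nor $\bm1$. For $t\in(1/2,1)$, every entry of $F(t\bm1)$ exceeds $t$. By order preservation and continuity, a trajectory entering $(1/2,1)^N$ converges to $\bm1$, and likewise for $(0,1/2)^N$ and $\bm0$ (cf.\ \cite{Chen19}). So the exceptional initial states form a relatively closed set, and an exceptional trajectory has $\max_ix_i(k)\ge1/2$ for every $k$.

Put $Y_i=-\log x_i$. For each neighbor $j$ of $i$, \eqref{general} gives
\[
Y_i'\le bY_i+Y_j+\log(w_{ii}+d_i).
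\]
For each possible root, fix a spanning tree, and let $T$ be the child-to-parent incidence matrix on the nodes other than the root. It is nilpotent, so there is $k_0$ with $\|(bI+T)^{k_0}\|_\infty\le1/2$ for every root. For large $k$, take a root whose opinion at time $k$ is at least $1/2$. By Step 1, it stays above $1/4$ for $k_0$ steps. During these steps the other entries satisfy $Y'\le(bI+T)Y+C\bm1$. Hence
\[
\|Y(k+k_0)\|_\infty\le\tfrac12\|Y(k)\|_\infty+C,
\]
with $C$ independent of $k$, so $Y$ is bounded. The same applies to $-\log(1-x_i)$. The trajectory thus stays in a compact subset of the open cube. By Step 1 its limit points are equilibria.

{\it Step 3: distinct equilibria are not ordered.} Suppose that $\underline m\le\overline m$ are distinct equilibria. Equality at one node would force equality at its neighbors, so all the inequalities are strict. Let $m$ minimize $V$ on the box $[\underline m,\overline m]$. If $m_i=\underline m_i$, then $\partial_iV(m)=-(A(m-\underline m))_i\le0$, and minimality forces equality. The upper faces are treated in the same way, so $m$ is an equilibrium. It therefore equals $\underline m$ or $\overline m$, or lies strictly between them.

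By hypothesis the least eigenvalue of $B(m)$ is negative. By the Perron--Frobenius theorem it has a positive eigenvector. One of the two directions along this vector points into the box, and $V$ decreases along it. This is a contradiction.

{\it Step 4: distinct exceptional states are not ordered.} Suppose that $x(0)\le\tilde x(0)$ are distinct and exceptional. By Steps 2 and 3, the nonzero nonnegative vector $e(k)=\tilde x(k)-x(k)$ tends to zero. Let $\rho_k$ and $\ell_k$ be the Perron root and the normalized left Perron vector of the Jacobian at $x(k)$. Compactness and the hypothesis give $\liminf\rho_k>1$. The Jacobian has a fixed zero pattern and the steps tend to zero, so entrywise
\[
e(k+1)\ge(1-o(1))\frac{\partial F}{\partial x}(x(k))\,e(k),\qquad
\ell_{k+1}\ge(1-o(1))\ell_k
\]
as $k\to\infty$. Then $\ell_k^Te(k)$ grows geometrically, a contradiction.

Each line parallel to $\bm1$ thus contains at most one exceptional state, and Fubini's theorem completes the proof. \hfill$\Box$

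\medskip
The next inequality handles the dependence between neighbors.

\begin{lemma}[Finner \cite{Fi92}]\label{lm:finner}
Let $f_1,\dots,f_n$ be nonnegative functions of a finite family of independent random variables, each of which affects at most two of the $f_j$. Then $\E\prod_jf_j\le\prod_j(\E f_j^2)^{1/2}$.
\end{lemma}

For the random network, put
\[
v=\sqrt{Np(1-p)},\qquad J=\frac{A-\E A}{v},\qquad r=\lambda\sqrt D,\qquad
L=\log\frac{1}{\max(\lambda,D^{-1/2})}.
\]
Then $Np=v\sqrt D$, $v\asymp\sqrt D\gg\log N$, $D\le N$, and $L\to\infty$ with $2L\le\log D$. Since $\E A=p(\bm1\bm1^T+\lambda\tau\tau^T-(1+\lambda)I)$, the local field $H=Am/v$ satisfies
\begin{equation}\label{field}
H_i=(Jm)_i+\mu_i+O(1/v),\qquad
\mu_i=\sqrt D\,\frac{\bm1^Tm}{N}+r\tau_i\,\frac{\tau^Tm}{N}.
\end{equation}
The variables $Z_i=\tau_i(J\tau)_i$ have mean zero and a common variance $\varsigma^2=1+o(1)$. Let $Q(t)=\Phi(-t/\varsigma)$.

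\begin{lemma}\label{lm:graph}
For each $\theta>0$ there is $\eta>0$ such that w.h.p.\ the following hold, with $C$ an absolute constant.
\begin{enumerate}
\item $d_i=(1+o(1))Np$ uniformly in $i$, and $\|J\|\le C$. Apart from a simple eigenvalue $1$, all eigenvalues of $P$ have modulus at most $Ce^{-L}$.
\item $|\xi^TJ\zeta|\le\theta n$ for all integers $1\le n\le\eta N$ and all $\xi,\zeta\in[-1,1]^N$ with $\|\xi\|_1,\|\zeta\|_1\le n$.
\item On each island and for every real $t$, the number of $i$ with $Z_i\le-t$ differs from $NQ(t)/2$ by at most $CN(\log D)/\sqrt D$.
\end{enumerate}
\end{lemma}

{\it Proof:} 1) The degrees concentrate by Chernoff's bound. By \cite[Theorem 5.2]{LeRi15}, a graph with independent edges of probabilities at most $d/N$, where $d\ge\log N$, has $\|A-\E A\|\le C\sqrt d$ w.h.p. This bounds $J$. It follows that $\|A-p\bm1\bm1^T\|\le CNp\,e^{-L}$. Weyl's inequality for the symmetric matrix $\diag(d_i)^{-1/2}A\diag(d_i)^{-1/2}$ gives the claim on $P$.

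2) By convexity it suffices to consider vectors with exactly $n$ nonzero entries, each $\pm1$. There are at most $(2eN/n)^{2n}$ such pairs. For each pair, $\xi^TJ\zeta$ is a sum of independent centered terms bounded by $2/v$, with total variance at most $Cn^2/N$. Bernstein's inequality bounds the failure probability by $2\exp(-c\min(\theta^2N,\theta nv))$. The union bound over pairs and over $n$ tends to zero if $\eta$ is small, since $v\gg\log N$.

3) The Berry--Esseen theorem gives $|\Pr(Z_i\le-t)-Q(t)|\le C/v$. Each edge affects two of the $Z_i$. By Lemma~\ref{lm:finner} and Hoeffding's lemma, the count deviates from its mean by more than $N(\log D)/\sqrt D$ with probability at most $2\exp(-c\log^2D)$. Apply this at $\lceil\sqrt D\rceil$ equally spaced quantiles of $Q$ and use monotonicity in $t$. \hfill$\Box$

\medskip
The following lemma says that mean fields cannot raise the margin of a division above $h_*$, as long as one of them is bounded. As in \cite{DaGaZd23}, we use Lindeberg replacement. The Gaussian representation in the proof appears in \cite{RiSe00}.

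\begin{lemma}\label{lm:gap}
For $h>h_*$ and $M>0$ there is $\eta>0$ such that w.h.p.\ the following holds. For every $\sigma\in\{\pm1\}^N$ and every $\mu\in[-N,N]^N$ that is constant on each island and has $\min_i|\mu_i|\le M$, at least $\eta N$ individuals satisfy
\[
\sigma_i\big((J\sigma)_i+\mu_i\big)<h .
\]
\end{lemma}

{\it Proof:} Fix $h_*<h_1<h_2<h$ and a small $\theta\in(0,1/2)$. Let $f:\mathbb R\to[\theta,1]$ be smooth, equal to $\theta$ on $(-\infty,h_1]$ and to $1$ on $[h_2,\infty)$. Put
\[
X_\mu=\sum_\sigma\prod_if\big(\sigma_i((J\sigma)_i+\mu_i)\big).
\]
We show that $\E X_\mu\le e^{-cN}$ uniformly in $\mu$. This suffices. Indeed, a counterexample gives $X_\mu\ge\theta^{\eta N}$ after $\mu$ is rounded toward zero on a grid of mesh $h-h_2$. There are $O(N^2)$ grid points, so Markov's inequality applies when $\eta$ is small.

Replace the entries $J_{ij}=J_{ji}$, $i<j$, one at a time by independent centered Gaussians of variance $1/(N-2)$. Only two factors of each product depend on a given entry. The first three derivatives of the product in that entry are thus bounded by a constant times its infimum over that entry. The old and new entries have mean zero, variances differing by $o(1/N)$, and third absolute moments $O(1/(Nv))$. By Taylor's formula, each replacement changes the expectation by a factor $1+o(1/N)$. All replacements together change it by a factor $e^{o(N)}$.

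With Gaussian entries, a comparison of covariances shows that $(\sigma_i(J\sigma)_i)_i$ has the law of $(\xi_i+\alpha)_i$ for every $\sigma$. Here the $\xi_i$ are standard normal, $\alpha$ is centered normal with variance $1/(N-2)$, and all are independent. Given $\alpha$, the sum over $\sigma$ factorizes, and
\begin{equation}\label{first}
\E X_\mu\le e^{o(N)}\,\E\prod_i\big[2\theta+\Psi(\alpha-h_1,\mu_i)\big],
\end{equation}
where
\[
\Psi(t,\nu)=\Phi(t+\nu)+\Phi(t-\nu)=1+\sgn(t)\Pr(|\xi_1+\nu|\le|t|).
\]
The last probability decreases with $|\nu|$. Multiply the product in \eqref{first} by $e^{-N\alpha^2/2}$ and consider three cases.
\begin{itemize}
\item If $\alpha\ge h_1$, then $\Psi\le2\Phi(\alpha-h_1)$. The result is at most $(1+2\theta)^Ne^{N\Sigma(h_1)}$, and $\Sigma(h_1)<0$.
\item If $\alpha<h_1$ and $|\alpha|\ge h_1/2$, then $\Psi\le1$. The result is at most $(1+2\theta)^Ne^{-Nh_1^2/8}$.
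\item If $|\alpha|<h_1/2$, then $\Psi\le1$ everywhere and $\Psi\le1-q$ on one island, where $q=\Pr(|\xi_1+M|\le h_1/2)>0$. The result is at most $[(1+2\theta)(1+2\theta-q)]^{N/2}$.
\end{itemize}
For small $\theta$ all three bounds are exponentially small, which controls the contribution of $|\alpha|\le3$. The remaining contribution is at most $3^N\Pr(|\alpha|>3)$, which is also exponentially small. \hfill$\Box$

\medskip
Before proving the theorems, we rewrite the thresholds. Call $\lambda\le(1-\eps)\lambda_*$ the \emph{low} case and $\lambda\ge(1+\eps)\lambda_*$ the \emph{high} case. Below, $c_0\in(0,1/2)$ depends only on $\eps$, and $N$ is large. In the low case,
\begin{equation}\label{lowcase}
L=(\tfrac12+o(1))\log D,\qquad r^2/2\le(1-2c_0)L .
\end{equation}
In the high case, $L=\log(1/\lambda)$ and $r^2\ge2(1+\eps)^2L$. Put
\[
\beta_*=r-\sqrt{r^2-2L}=\frac{2L}{r+\sqrt{r^2-2L}}.
\]
Since $r-\beta_*\ge cr$ and $\log D-2L=2\log r=o(r^2)$, we have
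\begin{equation}\label{highcase}
L\le\beta_*r\le2L,\qquad
L-\frac{\beta_*^2}{2}=\beta_*(r-\beta_*)\ge2c_0L,\qquad
a_1=\frac{2+o(1)}{\beta_*\sqrt D}.
\end{equation}

{\it Proof of Theorem~\ref{thm:low} and of item 1) of Theorem~\ref{thm:high}:}
Put $\delta=c_0/20$. Apply Lemma~\ref{lm:graph} with $\theta=\delta/30$, obtaining $\eta$. Choose a constant $M$ that is large in terms of $\delta$ and $\eta$, and apply Lemma~\ref{lm:gap} with this $M$ and $h=(1+\eps/4)h_*$. We work on the events of these lemmas, where $\mathbb G$ is connected and not bipartite.

By Lemma~\ref{lm:dyn}, it suffices to derive a contradiction from a linearly stable equilibrium $m$. All estimates are uniform in $m$ and $b$. Put $\beta=2/(a\sqrt D)$. The hypotheses on $b$ give
\begin{equation}\label{beta}
\beta\le\frac{(1+o(1))L}{(1+\eps)h_*}\le3L\quad\text{(low)},\qquad
\beta\le\frac{(1+o(1))\beta_*}{1+\eps}=O(\sqrt L)\quad\text{(high)}.
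\end{equation}

{\it Step 1: $a\le Ce^{-L}$.} Let $\pi_i=d_i/\sum_jd_j$, let $\nu_2$ be the second largest eigenvalue of $P$, and put $g=m-Pm$. In the inner product weighted by $\pi$, the spectral theorem gives $\|g\|_\pi^2\ge(1-\nu_2)\langle m,g\rangle_\pi$. On the other hand, $g_i=m_i-\phi(m_i)$ has the sign of $m_i$, and $|g_i|\le b|m_i|$. So $\|g\|_\pi^2\le b\langle m,g\rangle_\pi$. If $a>\nu_2$, these inequalities force $m=\bm0$, where $\bm1^TB\bm1<0$. Hence $a\le\nu_2\le Ce^{-L}$.

{\it Step 2: few individuals are undecided.} For $t\in(0,1]$, let $n$ be the number of $i$ with $1-m_i^2\ge t$. These individuals have $\Delta_i\le a/t$. Testing $B(m)$ on their indicator vector gives
\[
2Np\,\frac at\,n\ge pn^2-2pn-Cvn .
\]
By Step 1, $n\le CNe^{-L}/t$. Integrating over $t$, and using also $n\le N$, we obtain
\begin{equation}\label{saturated}
\sum_i(1-|m_i|)\le\sum_i(1-m_i^2)\le CNLe^{-L}.
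\end{equation}
Next, $\tanh(ay_i)=u_i=(1+o(1))H_i/\sqrt D$ and $1-m_i^2\ge e^{-2|y_i|}$. So $H_i$ has the sign of $m_i$, and for $0\le t=o(\sqrt D)$,
\begin{equation}\label{few}
\#\{i:|H_i|\le t\}\le CN\exp\big(-L+(1+o(1))\beta t\big).
\end{equation}

{\it Step 3: both mean fields are large.} Let $\mu$ be as in \eqref{field}, and put $\mu_0=\min_i|\mu_i|$. Choose signs $\sigma_i$ with $\sigma_im_i=|m_i|$. By \eqref{beta} and \eqref{few}, all but $o(N)$ individuals have $\sigma_iH_i>(1+\eps/2)h_*$. By \eqref{saturated}, $\|J(m-\sigma)\|^2=o(N)$. So all but $o(N)$ individuals satisfy
\[
\sigma_i((J\sigma)_i+\mu_i)\ge(1+\eps/4)h_* .
\]
As $|\mu_i|\le2\sqrt D\le N$, Lemma~\ref{lm:gap} gives $\mu_0>M$.

Let $\mathcal W=\{i:\mu_im_i\le0\}$. By \eqref{field}, $|(Jm)_i|\ge M-1$ on $\mathcal W$. Therefore
\begin{equation}\label{wrong}
|\mathcal W|\le CN/M^2,\qquad
\|m-\sgn\mu\|_1\le2|\mathcal W|+CNLe^{-L}.
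\end{equation}

{\it Step 4: the mean fields have opposite signs.} Otherwise, by the symmetry $m\mapsto-m$, we may assume $\sgn\mu=-\bm1$. By \eqref{wrong}, $\bar x=\sum_i\pi_ix_i$ is at most $C/M^2+o(1)$. The equilibrium equation says that the odds of $x_i$ are the odds of $(Px)_i$ raised to the power $1/a\ge2$. Hence $x_i\le4(Px)_i^2$. By item 1) of Lemma~\ref{lm:graph},
\[
\bar x\le4\|Px\|_\pi^2\le4\bar x^2+o(1)\,\bar x .
\]
Since $\bar x>0$, this gives $\bar x\ge1/4-o(1)$, a contradiction.

We may thus assume $\sgn\mu=\tau$. Averaging $\tau_i\mu_i$ over $i$ in \eqref{field} gives $\mu_0\le r$.

{\it Step 5: many individuals have a small field.} Put
\[
z=\mu_0\quad\text{(low)},\qquad z=\min\{\mu_0,\max(\beta_*,M)\}\quad\text{(high)},
\]
so that $M\le z\le\mu_0$. Let $K=NQ(z-2\delta)$. By \eqref{lowcase} and \eqref{highcase},
\begin{equation}\label{K}
K\ge Ne^{-z^2/2-o(L)}\ge Ne^{-(1-c_0)L}.
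\end{equation}
In particular, both $NLe^{-L}$ and the error in item 3) of Lemma~\ref{lm:graph} are $o(K)$.

Let $n=\lceil\max(|\mathcal W|,K)\rceil$. Because $M$ is large, $n\le\eta N$, and \eqref{wrong} gives $\|m-\tau\|_1\le3n$. Let
\[
\mathcal U=\{i:|(J(m-\tau))_i|>\delta\}.
\]
Apply item 2) of Lemma~\ref{lm:graph} with $\zeta=(m-\tau)/3$, and with $\xi$ equal to the sign of $J\zeta$ on $\min(|\mathcal U|,n)$ elements of $\mathcal U$ and zero elsewhere. This gives $|\mathcal U|\le n/10$. By \eqref{field},
\begin{equation}\label{close}
\big|\tau_iH_i-|\mu_i|-Z_i\big|\le2\delta\qquad(i\notin\mathcal U).
\end{equation}
Each $i\in\mathcal W\setminus\mathcal U$ therefore has $Z_i\le-z+2\delta$. Item 3) of Lemma~\ref{lm:graph} gives $|\mathcal W|\le(1+o(1))K+n/10$. Hence $n\le2K$ and $|\mathcal U|\le K/5$.

Consider an island on which $|\mu_i|=\mu_0$. The ratio $Q(z+2\delta)/Q(z-2\delta)$ is at most $1/4$, because $z\ge M$. So at least $K/3$ individuals of this island have $|Z_i+z|\le2\delta$. Discarding $\mathcal U$ and using \eqref{close},
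\begin{equation}\label{many}
\#\{i:|H_i|\le\mu_0-z+4\delta\}\ge K/8 .
\end{equation}

{\it Step 6: the two counts conflict.} In the low case $\mu_0=z$. Then \eqref{beta}, \eqref{few}, \eqref{K} and \eqref{many} give $c_0L\le(12\delta+o(1))L$, which is false.

In the high case, $\mu_0-z\le r-\beta_*=o(\sqrt D)$ and $z^2\le\beta_*^2+M^2$. The same four inequalities give
\[
L-\frac{\beta_*^2}{2}\le\frac{\beta_*(r-\beta_*)}{1+\eps}+o(L),
\]
which contradicts \eqref{highcase}. \hfill$\Box$

\medskip
The remaining proofs construct invariant boxes. They use the following consequence of \eqref{between}. If $0<a<1$, $b_i\ge1-a$, $\ell>0$ and $\sigma_i=\pm1$, then
\begin{equation}\label{trap}
\sigma_iy_i>\ell\ \text{ and }\ \sigma_iu_i\ge a\ell
\quad\Longrightarrow\quad\sigma_iy_i'>\ell .
\end{equation}
We also use that $\sigma_iy_i>\ell$ implies $|m_i-\sigma_i|\le2e^{-2\ell}$.

\medskip
{\it Proof of Theorem~\ref{thm:glass}:}
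Here $D=N$. Sample an Erd\H{o}s--R\'enyi graph of density $1/2$, with adjacency matrix $A^0$, and take $\sigma$ from (FB) with $h=(1-\eps/8)h_*$. Choose the balanced vector $\tau$ uniformly and independently. Overwrite each pair independently with probability $\lambda$, making it an edge exactly when $\tau_i=\tau_j$. Up to relabeling, the result is the random two-island network.

Given $A^0$ and $\tau$, the mean of $\sigma_i(A\sigma)_i$ is
\[
(1-\lambda)\sigma_i(A^0\sigma)_i+O\big(\lambda(|\sigma^T\tau|+1)\big).
\]
The error is $o(\sqrt N)$ w.h.p., since $\E(\sigma^T\tau)^2=O(N)$. By Bernstein's inequality, w.h.p.\ every deviation from the mean is $O(\sqrt{\lambda N\log N}+\log N)=o(\sqrt N)$. Thus $\sigma_i(A\sigma)_i\ge(1-\eps/4)h_*\sqrt N/2$ for all $i$.

Let $a=(1-\eps)a_0$ and $\ell=\frac14(1+\eps/2)\log N$, so that $e^{-2\ell}=o(N^{-1/2})$. On the open box where $\sigma_iy_i>\ell$ for all $i$,
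\[
\sigma_iu_i\ge(1-\eps/4-o(1))\frac{h_*}{\sqrt N}
\ge(1-\eps)(1+\eps/2)\frac{h_*}{\sqrt N}=a\ell .
\]
By \eqref{trap} the box is forward invariant. In each of its states, half of the opinions are within $o(1)$ of each extreme. \hfill$\Box$

\medskip
{\it Proof of item 2) of Theorem~\ref{thm:high}:}
Let $a=(1-\eps)a_1$, $\delta=\min(\eps/2,c_0)$, $\theta=c_0\delta/8$ and $\gamma=(1+\delta)\beta_*$. Define
\[
H_i^0=\frac{\tau_i(A\tau)_i}{v}=r+Z_i+O(1/v),\qquad
\ell_i=\frac\gamma2(H_i^0-\theta r),\qquad
q_i=2\min(1,e^{-2\ell_i}).
\]
Let $\Omega$ be the open box in which $\tau_iy_i>\ell_i$ for every $i$ with $\ell_i>0$. The other individuals are unconstrained. On $\Omega$, $|m_i-\tau_i|\le q_i$ for all $i$. We claim that w.h.p.
\begin{equation}\label{spill}
(Aq)_i\le\theta rv\qquad\text{for all }i.
\end{equation}

The summands of $Z_j$ are bounded by $1/v$, while $\gamma/v\to0$ and $\gamma^2=O(L)$. Hence $\E e^{-\gamma Z_j}\le e^{\gamma^2/2+o(L)}$. By \eqref{highcase},
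\[
\gamma(1-\theta)r-\frac{\gamma^2}{2}
=L+\delta\beta_*(r-\beta_*)-\frac{\delta^2\beta_*^2}{2}-\theta\gamma r
\ge(1+2c_0\delta-\delta^2-4\theta)L\ge\Big(1+\frac{c_0\delta}{2}\Big)L .
\]
So $\E q_j=o(e^{-L})=o(\lambda)$. Fixing the pairs at a node $i\ne j$ changes $H_j^0$ by at most $1/v$, so the same bound holds conditionally on row $i$ of $A$. For a row with $d_i\le2Np$, Lemma~\ref{lm:finner} and $0\le q_j\le2$ give
\[
\E\big[e^{(Aq)_i}\mid\text{row }i\big]\le e^{o(\lambda Np)} .
\]
Since $\lambda Np=rv\gg\log N$, Markov's inequality and a union bound prove \eqref{spill}.

On $\Omega$, each $i$ with $\ell_i>0$ now satisfies
\[
\tau_iu_i\ge\frac{v(H_i^0-\theta r)}{d_i}=\frac{(2+o(1))\ell_i}{\gamma\sqrt D}\ge a\ell_i,
\]
by \eqref{highcase}. So $\Omega$ is forward invariant by \eqref{trap}. Finally, $\sum_iq_i=o(N)$ w.h.p.\ by Markov's inequality, so the states in $\Omega$ are polarized as required. \hfill$\Box$

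\medskip
{\it Proof of Theorem~\ref{thm:debias}:}
Here $r=\kappa\sqrt{\log N}$ and $L=\log(1/\lambda)$. With $H_i^0$ as above, put
\[
\mathcal S=\{i:H_i^0<(1-\eps/2)r\},\qquad R_i=\sum_{j\in\mathcal S}A_{ij}\tau_j .
\]
By symmetry, $p_0=\Pr(j\in\mathcal S)$ does not depend on $j$. Hoeffding's inequality gives $p_0\le N^{-2c}$ for some $c\in(0,1/4)$. It also gives $\max_i|H_i^0|\le Cr$ w.h.p. By Markov's inequality, $|\mathcal S|\le N^{1-c}$ w.h.p.

Condition on a row $i$ with $|H_i^0|\le Cr$. By the Berry--Esseen theorem, each $j\ne i$ then lies in $\mathcal S$ with probability $p_0+O(N^{-1/2})$. The conditional mean of $R_i$ is therefore
\[
\bar R_i=p_0(A\tau)_i+O(\sqrt N)=O(\sqrt N).
\]
For $|t|\le1$, Lemma~\ref{lm:finner} bounds the conditional expectation of $e^{t(R_i-\bar R_i)}$ by $\exp(Ct^2N^{1-2c})$. Taking $t=\pm N^{c-1/2}$ shows that $|R_i-\bar R_i|>\sqrt N$ has probability at most $C\exp(-N^c)$. So w.h.p.\ $\max_i|R_i|=O(\sqrt N)=o(\lambda N)$.

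Let $\ell=(1+\eps/4)L/2$. Consider the open box in which $\tau_iy_i>\ell$ outside $\mathcal S$ and $|y_i|<C_1\lambda$ on $\mathcal S$, with $C_1$ a constant. In this box, for every $i$,
\[
(Am)_i=(A\tau)_i-R_i+O(Ne^{-2\ell})+O(\lambda|\mathcal S|)=(A\tau)_i+o(\lambda N).
\]
For $i\notin\mathcal S$, this gives $\tau_iu_i\ge(1-\eps/2-o(1))\lambda\ge(1-b)\ell$, and \eqref{trap} applies. For $i\in\mathcal S$, it gives $|\artanh u_i|\le C\lambda$ for large $N$, with $C$ independent of $C_1$. Since $b_i\le1/2$, \eqref{between} yields $|y_i'|<C_1\lambda$ when $C_1>2C$. The box is thus forward invariant, and its states are polarized as required.

If $\kappa<1$, then $(1-b)/a_0\to\infty$. If $\kappa>1$, then $(1-b)/a_1=2(1-\eps)/(1+\sqrt{1-\kappa^{-2}})$, which exceeds one for small $\eps$. The last assertion follows from Theorems~\ref{thm:low} and \ref{thm:high}. \hfill$\Box$

\section{Conclusion}\label{conclusion}

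We have studied when a common weak bias forces a random two-island network into extreme consensus. Under \eqref{assume}, the critical value of $1-b$ is asymptotic to $a_1$ above the homophily $\lambda_*$ and is at most $(1+o(1))a_0$ below it. We proved the matching lower bound below $\lambda_*$ only for $p=1/2$, and only under the numerical hypothesis of \cite{MiSaSa24}. We expect it to hold at all densities in \eqref{assume}. The window $\lambda=(1+o(1))\lambda_*$, the volume of the polarized regions of attraction, and directed random networks remain open.

\end{document}
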